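\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\homo{\mathop{\sf Hom}\nolimits}
\def\endo{\mathop{\sf End}\nolimits}
\def\ker{\mathop{\sf Ker}\nolimits}
\def\Nm{\mathop{\sf Nm}\nolimits}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\m{\mathfrak{m}}
\def\pf{\noindent Proof: }
\def\done{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Decentralised Achievability]{Decentralised Achievability for Distributed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers linear systems of constant coefficient partial differential or difference equations in $n\geqslant1$ independent variables, with signals in an injective cogenerator. It asks which subsystems can be achieved when the control variables are divided amongst $r\geqslant1$ stations, each imposing laws on its own variables alone. For $r=1$ the canonical controller gives the answer. We show that, for equations with algebraic coefficients, achievability is algorithmically decidable exactly when $r=1$, or $n=1$ and $r\leqslant3$. In every other case there is a single system whose achievable subsystems no algorithm can recognise. For the electro-magnetic field, with charge and current controlled separately, an explicit criterion remains available.
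\end{abstract}

\maketitle

{\tiny Keywords: Achievable behaviours; Decentralised control; Hilbert's tenth problem; Strong approximation.}

{\tiny Mathematics Subject Classification: 93B25, 93A14, 93C20, 11U05}

\section{introduction}

This paper determines how far the theory of achievable behaviours extends when the controller is made of several independent parts.

In that theory, a system has variables $w$ to be controlled and control variables $c$, and a controller is a set of further laws for $c$. Willems and Trentelman \cite{wt} described the behaviours of $w$ that can be so obtained from an ordinary differential system, and van der Schaft \cite{sc} found a canonical controller which obtains them. Shankar \cite{sh} proved both results for partial differential and difference equations. A subsystem is achievable precisely when it lies between two systems that can be computed from the plant.

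The application in \cite{sh} is to the electro-magnetic field, where the controls are of two physical kinds, charge and current. The canonical controller is free to tie one to the other. Suppose that this is forbidden, so that the control variables are divided amongst $r$ stations and no law of the controller involves two of them. Which subsystems remain achievable?

We show that the answer depends sharply on $r$ and on the number $n$ of independent variables. For equations with algebraic coefficients, and controllers with complex coefficients, the existence of a controller is decidable or not as follows (Corollary 4.1).
\[
\begin{array}{c|ccc}
 & r=1 & r=2,\,3 & r\geqslant4\\ \hline
n=1 & \text{decidable} & \text{decidable} & \text{undecidable}\\
n\geqslant2 & \text{decidable} & \text{undecidable} & \text{undecidable}
\end{array}
\]
The first column is the theorem of \cite{sh}. In the undecidable cases the plant can be fixed once and for all (Theorem 3.1). For instance, there is a system in two variables, with two stations and a family of subsystems $B_\tau$, such that $B_\tau$ is achievable exactly when $\tau$ is a prime number. No stability or performance requirement is involved. The case of three stations for ordinary differential equations is decidable (Theorem 4.1), although it contains the principal ideal problem on hyperelliptic curves.

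The closest earlier work known to me is the following. Steentjes, Lazar and Van den Hof \cite{slv} show, for ordinary differential systems, that the criterion of \cite{wt} survives when the local controllers communicate along the graph of the plant. Yan, Bao and Huang \cite{ybh} give set theoretic conditions for the existence of distributed controllers. Rocha \cite{ro} studies a different restriction on a single controller for $n$-D systems, namely regularity. I also recall work of Fiaz and Trentelman on decentralised controllers for ordinary differential systems under full interconnection, which I have not been able to consult. I know of no earlier treatment of the decision problem above.

Two ideas are borrowed. That of recovering an integer from the expansion of a unit at a point is Denef's \cite{de}. The boundary between three and four stations is the one between the three and four subspace problems \cite{ga,gp}. The paper ends by returning to the Maxwell equations.

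\section{decentralised controllers}

Let $A$ be the polynomial ring over $\C$ in $n$ partial derivatives, or in $n$ shifts. Let the signal space $\F$ be an injective cogenerator over $A$, for example the distributions or smooth functions on $\mathbb R^n$ in the first case, or $\C^{\mathbb N^n}$ in the second. A submodule $P\subset A^{k_w+k_c}$ defines the system $B=\ker_\F(P)$. As in \cite{sh}, $\iota_w,\iota_c$ and $\pi_w,\pi_c$ denote the inclusions of, and projections to, the two groups of variables. Systems correspond bijectively to their modules of laws, and $\pi_w(B)=\ker_\F(\iota_w^{-1}(P))$ \cite{ob,sh}.

Now write $C=A^{k_c}=C_1\oplus\cdots\oplus C_r$, where $C_i=A^{k_i}$ belongs to the $i$-th station. A {\em decentralised controller} is a submodule $M=M_1\oplus\cdots\oplus M_r$ with $M_i\subset C_i$. It {\em achieves} $B'=\ker_\F(N)$ if $\iota_w^{-1}(P+\iota_c(M))=N$. Our problem is this:\medskip

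{\em Given generators of $P$ and $N$ with coefficients in $\overline\Q$, decide whether some decentralised controller achieves $B'$.}\medskip

It is necessary that $\iota_w^{-1}(P)\subset N\subset\pi_w(P)$. This can be tested with Gr\"obner bases, and for $r=1$ it is sufficient \cite{sh}. We assume it from now on, and put
\[
D=\iota_c^{-1}(P),\qquad L=\iota_c^{-1}(P+\iota_w(N)),\qquad Q=\pi_c(P).
\]
Thus $D\subset L\subset Q$, and $L$ is the module of laws of the canonical controller.

\begin{proposition}
The controller $M$ achieves $B'$ if and only if
\begin{equation}\label{main}
(M\cap Q)+D=L.
\end{equation}
Conversely, let $C_1,\ldots,C_r$ be any finitely generated modules, and let $D\subset Q\subset\bigoplus C_i$. Then there is a system $B$, and for each $L$ between $D$ and $Q$ a subsystem $B'$ of $\pi_w(B)$ containing $\iota_w^{-1}(B)$, such that $B'$ is achievable exactly when \eqref{main} has a solution $M=\bigoplus M_i$.
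\end{proposition}
\pf The relation $P$ induces an isomorphism $\pi_w(P)/\iota_w^{-1}(P)\simeq Q/D$. It carries $N$ to $L$, and carries $\iota_w^{-1}(P+\iota_c(M))$ to $(M\cap Q)+D$.

For the converse, write each $C_i$ as a quotient of a free module, and replace $D,L,Q$ by their inverse images. The kernels lie in $D$, so adding them to $M$ does not affect \eqref{main}. Choose matrices whose rows generate $D$ and $Q$. The system $D(\cdot)f_c=0$, $f_w=Q(\cdot)f_c$ has $\iota_c^{-1}(P)=D$ and $\pi_c(P)=Q$, and the above isomorphism gives $N$ from $L$.\done

\section{two stations on the plane, and four on the line}

Fix a recursively enumerable set $S\subset\Z$ with at least two elements. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{ma}, $S$ is the set of values of $\xi_1$ on the integer solutions of a system of polynomial equations over $\Z$. We introduce variables for intermediate results and use $2\xi\xi'=(\xi+\xi')^2-\xi^2-\xi'^2$. The equations then all take the form
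\begin{equation}\label{dio}
\alpha_0+\sum_{i=1}^s(\alpha_i\xi_i+\alpha_i'\xi_i^2)=0.
\end{equation}
By adding a variable if necessary, we may take $s$ to be odd.

Let $T$ be the product of $5s$ copies of the ring $\C[\zeta,\zeta^{-1}]$, indexed by $j=1,\ldots,5s$. Substituting $\zeta=e^z$, we expand $u\in T$ as $u^0+u^1z+u^2z^2+\cdots$, where each $u^k$ is a function of $j$. Divide the indices into $s$ blocks of five consecutive integers, and let $\Delta_i^k$ be the $k$-th forward difference at the first point of the $i$-th block. Put $c(u)=u^0(1)$ and $b(u)=\Delta_1^2u^1$. Note that $c:T\to\C$ is a ring homomorphism.

Let $H$ be the space of those $u\in T$ for which $u^0$ is constant, $u^1$ is a polynomial of degree at most 2 on each block, and
\[
\alpha_0c(u)+\sum_{i=1}^s\Big(\alpha_i\Delta_i^2u^1+\frac{\alpha_i'}3\Delta_i^4u^2\Big)=0
\]
for each of the equations \eqref{dio}. We make $T$ an $A$-algebra in one of two ways:
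\begin{itemize}
\item[(a)] $A=\C[x,y]$, where $x=\zeta-1$ and $y=j(1-\zeta^{-1})$ on the $j$-th factor;
\item[(b)] $A=\C[t]$, where $t=\zeta^2-\zeta^{-1}$.
\end{itemize}
In both cases $T$ is a finitely generated $A$-module. Let $\m\subset A$ be the ideal of the origin, and identify $\C$ with $A/\m$.

\begin{lemma}
$H$ is an $A$-submodule of $T$, on which $b$ and $c$ are $A$-linear. The values of $b(u)/c(u)$, for the units $u$ of $T$ that lie in $H$, form the set $S$.
\end{lemma}
\pf Let $\theta$ be $x$, $y$ or $t$. Then $\theta^0=0$, and $\theta^1,\theta^2$ have degree at most 1 in $j$. So for $u\in H$ we have $(\theta u)^0=0$, while $(\theta u)^1$ and $(\theta u)^2$ have degrees at most 1 and 3 on each block. Hence $\theta u\in H$ and $b(\theta u)=c(\theta u)=0$.

A unit with constant $u^0$ is a scalar multiple of $(\zeta^{a(j)})_j$, with $a(j)\in\Z$. For this element $u^1=a$ and $u^2=a^2/2$. If $a$ has degree at most 2 on the $i$-th block, then $\xi_i=\Delta_i^2a$ is an integer, and $\Delta_i^4(a^2/2)=3\xi_i^2$. The remaining conditions for $u\in H$ are therefore exactly \eqref{dio}. Every $\xi\in\Z^s$ arises, from $a(j)=\xi_i\binom j2$ on the $i$-th block.\done

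Case (b) needs a rigid configuration of four subspaces. Over a field $k$ of characteristic zero, let $W=k^d$ and $\Gamma_0=W\oplus W$. Let $\Gamma_1,\Gamma_2$ be the two summands, let $\Gamma_3$ be the diagonal, and let
\[
\Gamma_4=\{((a_0,\ldots,a_{d-1}),(a_1,\ldots,a_d)) \mid a_i\in k\}.
\]

\begin{lemma}
Let $N_i\subset\Gamma_i\otimes k^{m+1}$, $1\leqslant i\leqslant4$, be subspaces with sum $N_0$. If $\dim N_0\leqslant2d$ and $\sum_{i=1}^4\dim N_i>2\dim N_0$, then there is a vector $v$ such that $N_i=\Gamma_i\otimes v$ for all $i$.
\end{lemma}
\pf For any space $N_0$ with four subspaces $N_i$, call $\sum_{i=1}^4\dim N_i-2\dim N_0$ the defect. We first show that a subconfiguration of $\Gamma$ of positive defect is all of $\Gamma$. Let $W_1,W_2\subset W$ be the two projections of $N_0$. Then
\[
\dim N_1\leqslant\dim N_0-\dim W_2,\quad \dim N_2\leqslant\dim N_0-\dim W_1,\quad \dim N_3\leqslant\dim (W_1\cap W_2).
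\]
Hence $\dim N_4>\dim(W_1+W_2)$. So for every $\lambda\in k$, the map $(a,a')\mapsto a'-\lambda a$ has a kernel on $N_4$, that is, $N_4$ contains the vector with $a_i=\lambda^i$. Thus $N_4=\Gamma_4$ and $W_1=W_2=W$. The first two inequalities now force $N_3=\Gamma_3$. Then $N_0\supset\Gamma_3+\Gamma_4=\Gamma_0$, and positive defect forces $N_1=\Gamma_1$ and $N_2=\Gamma_2$.

In general, intersect the configuration with $\Gamma\otimes k^l$, $0\leqslant l\leqslant m+1$. The successive quotients are subconfigurations of $\Gamma$, and the defect is additive. So one of them is $\Gamma$, and the others vanish as $\dim N_0\leqslant2d$. The configuration is thus a copy of $\Gamma$, embedded by $m+1$ endomorphisms of $\Gamma$. An endomorphism preserving $\Gamma_1,\Gamma_2,\Gamma_3$ has the form $\theta\oplus\theta$. If it preserves $\Gamma_4$, then every $(1,\lambda,\ldots,\lambda^{d-1})$ is an eigenvector of $\theta$, and so $\theta$ is a scalar.\done

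In each case we now choose submodules $G_1,\ldots,G_r$ of a module $U$, and a surjection $\eta:J\to T$, where $J$ is the kernel of the sum map $\bigoplus G_i\to U$.

In case (a), let $r=2$, $d=5s-1$, $U=A$ and $G_1=G_2=\m^d$. Identify $J$ with $\m^d$, and put $\eta(f)=f/x^d$. This lies in $T$, because $y=jx\zeta^{-1}$. The $j$-th factor of $T$ is the coordinate ring of the hyperbola $y(1+x)=jx$, and these curves meet only at the origin. Away from the origin, $T$ is therefore generated by $\eta(x^d)=1$. At the origin, the elements $\eta(x^{d-i}y^i)$ reduce to the basis $(j^i)_j$, $0\leqslant i\leqslant d$, of $T/\m T=\C^{d+1}$. So $\eta$ is onto.

In case (b), $T$ is free of odd rank $15s=2d+1$, since $\zeta^3=t\zeta+1$. Let $r=4$, $U=\Gamma_0\otimes A$ and $G_i=\Gamma_i\otimes A$. Then $J$ is also free of rank $2d+1$, and we take $\eta$ to be any isomorphism defined over $\Q$.

Let $h_1,\ldots,h_m$ be generators of $H$ defined over $\Q$. For $v=(v_0,\ldots,v_m)\in A^{m+1}$, put $h(v)=\sum_{i\geqslant1}v_ih_i$. Let $C_i=G_i\otimes A^{m+1}$, and let $\mu=(\mu_0,\ldots,\mu_m):\bigoplus C_i\to U^{m+1}$ be the sum map. On its kernel $J\otimes A^{m+1}$, define $A$-linear maps
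\[
q(f\otimes v)=\eta(f)h(v)\in T,\qquad \beta(f\otimes v)=c(\eta(f))\,b(h(v))\in\C.
\]
For $\tau\in\C$, set
\[
D=\ker q\cap\ker\beta,\qquad L_\tau=\ker(\beta-\tau\,c\circ q),\qquad Q=\ker\mu_0.
\]
Then $D\subset L_\tau\subset Q$, and only $L_\tau$ depends on $\tau$.

\begin{proposition}
In both cases, \eqref{main} has a solution for $L=L_\tau$ if and only if $\tau\in S$.
\end{proposition}
\pf We have $J\otimes v\subset L_\tau$ whenever $b(h(v))=\tau c(h(v))$. As $S$ has two elements, $(b,c):H\to\C^2$ is onto, so some $u\in H$ has $b(u)=\tau$ and $c(u)=1$. Also $(\zeta-1)^3$ lies in $H$ and is killed by $b$ and $c$. These two elements generate the unit ideal of $T$, hence $q(L_\tau)=T$. Since $D=L_\tau\cap\ker q$, equation \eqref{main} says that $Y=M\cap Q$ satisfies
\[
Y\subset L_\tau,\qquad q(Y)=T.
\]

If $\tau\in S$, choose $v$ with $v_0=1$ such that $h(v)$ is a unit with $b/c=\tau$. Then $M_i=G_i\otimes v$ gives $Y=J\otimes v$, and is a solution.

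Conversely, let $M$ be a solution. As $M\cap\ker\mu_0\subset\ker\mu$, the module $\mu(M)$ embeds in $U$. We claim that $Y\subset J\otimes v$ for some $v\in A^{m+1}$.

In case (a), $Y$ embeds in $M_1\subset\mu(M)$, so it has rank one. Thus $Y=Iv$, where $I$ is an ideal and the entries of $v$ have no common factor. As $I$ maps onto $T$, it needs at least $d+1$ generators at the origin. By the Hilbert-Burch theorem \cite[Theorem 20.15]{ei}, a nonzero ideal with $l+1$ minimal generators in a regular local ring of dimension two is a multiple of the ideal of $l\times l$ minors of a matrix over the maximal ideal. Hence $I\subset\m^d$, as claimed.

In case (b), $\mu(M)$ has rank at most $2d$, and $Y=M\cap\ker\mu$ has rank at least $2d+1$. So the ranks of the $M_i$ add up to more than twice the rank of $\mu(M)$. Lemma 3.2, over $\C(t)$, gives the claim once $v$ is scaled to have coprime entries in $A$.

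Now $T=q(Y)\subset Th(v)$, so $u=h(v)$ is a unit. On $Y$, the nonzero map $c\circ q$ satisfies both $\beta=\tau\,c\circ q$ and $\beta=(b(u)/c(u))\,c\circ q$. Hence $\tau\in S$ by Lemma 3.1.\done

\begin{theorem}
Suppose that $n\geqslant2$ and $r\geqslant2$, or that $n=1$ and $r\geqslant4$. Let $S\subset\Z$ be recursively enumerable, with at least two elements. Then there is a system $B$ with rational coefficients and $r$ stations, and subsystems $B_\tau\subset\pi_w(B)$, $\tau\in\C$, such that

(i) every $B_\tau$ is achieved by its canonical controller;

(ii) $B_\tau$ is achieved by a decentralised controller if and only if $\tau\in S$.

\noindent For $\tau\in\Z$, laws for $B_\tau$ with rational coefficients can be computed from $\tau$.
\end{theorem}
\pf For $(n,r)=(2,2)$ and $(1,4)$, combine Propositions 2.1 and 3.1; statement (i) is then the theorem of \cite{sh}. In the other cases, let the additional variables of $A$ act as zero, and take $C_i=0$ for the additional stations.\done

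\noindent Example 3.1: The same construction shows that three stations already involve a global question. Let $A=\C[t]$, let $O$ be the integral closure of $A$ in a quadratic extension of $\C(t)$, and let $h_1,\ldots,h_m$ generate a nonzero ideal $\mathfrak a\subset O$. Take $G_1=G_2=G_3=U=A$, and choose $\eta:J\simeq O$. Put $D=\ker q$, $L=\ker\mu$ and $Q=\ker\mu_0$. For any solution, $\mu(M)$ has rank one, so $M\cap Q\subset J\otimes v$ for some $v$. Hence \eqref{main} is solvable exactly when $\mathfrak a$ is principal. It is, however, always solvable over every $\C[[t-p]]$.

\section{three stations on the line}

Now let $A=\C[t]$ and $K=\C(t)$. For $p\in\C$, let $A_p=\C[[t-p]]$, and let $K_p$ be its field of fractions, with the $(t-p)$-adic topology. Subscripts $K$, $p$ and $K_p$ denote extension of scalars to $K$, $A_p$ and $K_p$.

Let $\Sigma\subset\C$ be finite and nonempty, and let $R$ be the ring of rational functions with no pole in $\C\setminus\Sigma$. By the Chinese remainder theorem, an element of $R$ can be chosen to approximate given elements of $K_p$, $p\in\Sigma$, and to satisfy congruences at finitely many other points.

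We first construct global solutions of some auxiliary problems from local ones. Lemmas 4.1 and 4.3 are forms of known strong approximation theorems \cite{bo,cz,ct}, with proofs included for completeness. In Lemmas 4.1--4.4, $\Omega_p$ is a nonempty open set of vectors over $K_p$, given for each $p\in\Sigma$. We call a vector over $R$ {\em permitted} if it lies in every $\Omega_p$. Shrinking an $\Omega_p$ allows us to avoid any proper Zariski closed set.

\begin{lemma}
If $g_1,\ldots,g_l\in R[x_1,\ldots,x_m]$ have no common factor, then their values at some permitted $x$ generate the unit ideal of $R$.
\end{lemma}
\pf We use induction on $m$, the case $m=0$ being clear. Write $x=(x',x_m)$. The ideal generated by the $g_i$ contains a nonzero $\delta\in R[x']$. The coefficients of the $g_i$, as polynomials in $x_m$, have no common factor. So we can choose $x'$ in the projections of the $\Omega_p$, such that these coefficients generate the unit ideal and $\delta(x')\neq0$. At each of the finitely many zeros of $\delta(x')$ outside $\Sigma$, prescribe a value of $x_m$ at which some $g_i$ does not vanish. The Chinese remainder theorem provides $x_m$.\done

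\begin{lemma}
Let the variables be divided into blocks. Suppose that each $g_i$ is homogeneous in each block, and that each $\Omega_p$ is stable under scaling any block. Suppose also that no prime of $R$ divides all the $g_i$, and that the product $F$ of their distinct common irreducible factors has degree at most 1 in each block. Then the conclusion of Lemma 4.1 holds.
\end{lemma}
\pf Suppose there is one block. Then $F$ is 1 or a primitive linear form. In the second case we may take $F=x_1$, and apply Lemma 4.1 on the hyperplane $x_1=1$.

In general, the coefficients of the $g_i$ with respect to the last block satisfy the same hypotheses. By induction, choose the other blocks so that these coefficients generate the unit ideal. The quotients of the $g_i$ by their greatest common divisor have common zeros only in codimension at least two, and this remains so in a general fibre. Hence we may also ensure that the specialisation creates no new common factor. We are then in the case of one block.\done

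\begin{lemma}
Let $g$ be a primitive quadratic form over $R$ of rank at least 3, and let the $\Omega_p$ be stable under scaling. Then $g(x)$ is a unit of $R$ for some permitted $x$.
\end{lemma}
\pf We may enlarge $\Sigma$. Indeed, at a new point take $\Omega_p$ to consist of the nonzero multiples of integral vectors at which $g$ is a unit, and afterwards rescale $x$ to be primitive there. By Tsen's theorem, the nondegenerate part of $g$ is isotropic over $K$. So after enlarging $\Sigma$, changing coordinates and multiplying by a unit, we have $g=x_1x_2+x_3^2+g'(x_4,\ldots,x_m)$.

Choose points of the $\Omega_p$ at which $x_1g\neq0$, and a unit $e\in R$ with the same orders as these values of $g$. Units of $A_p$ are squares, so we may rescale the points to satisfy $g=e$. By Lemma 4.1, choose $x_1,x_4,\ldots,x_m\in R$ near them, with $x_1$ and $e-g'$ coprime. Every unit of $R/(x_1)$ is a square. So we can choose $x_3$ near its local values with $x_3^2\equiv e-g'$ modulo $x_1$. Now solve $g=e$ for $x_2$.\done

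\begin{lemma}
Let $\Phi:\bigwedge^\nu R^m\to R^2$ be onto, and let $u\in R^2$ be unimodular. If each $\Omega_p\subset(K_p^m)^\nu$ contains a solution of $\Phi(y_1\wedge\cdots\wedge y_\nu)=u$, then there is a permitted solution.
\end{lemma}
\pf We may write the equations as $F_1=0$, $F_2=1$, for alternating forms $F_1,F_2$. If $\nu=1$, they define an affine space over $R$, and the result is clear. Let $\nu\geqslant2$. We use the fact that the kernel of a nonzero alternating form of degree $l$ has codimension at least $l$.

First we arrange that $F_1(y_1,\ldots,y_{\nu-1},\cdot)\neq0$ at each local solution. For $j=1,\ldots,\nu-1$ in turn, the kernel of $F_1(y_1,\ldots,y_{j-1},\ldots)$ has codimension at least 2, whereas $F_1=0$ is at most one linear condition on $y_j$. So $y_j$ can be moved slightly out of this kernel, keeping $F_1=0$. Rescaling $y_\nu$ restores $F_2=1$. After this, any small change in $y_1$ can be compensated by a small change in $y_\nu$.

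The $2\times2$ minors of the map $\Phi(y_1\wedge\cdot)$ vanish exactly when $y_1$ is in the kernel of a nonzero member of the pencil spanned by $F_1,F_2$. Modulo each $p\notin\Sigma$, the union of these kernels is a proper subset. Over $\overline K$ it has codimension at least 2, unless $\nu=2$ and every member of the pencil has rank 2. Outside this exception, Lemma 4.1 gives $y_1$, near its local values, such that $\Phi(y_1\wedge\cdot)$ is onto. Induction on $\nu$ finishes the proof.

In the exceptional case $F_i=\ell\wedge\ell_i$, where $\ell,\ell_1,\ell_2$ are part of a basis of the dual of $R^m$. The equations say that the rows $(\ell(y_1),\ell(y_2))$ and $(\ell_2(y_1),\ell_2(y_2))$ form a matrix of determinant 1, and that $(\ell_1(y_1),\ell_1(y_2))$ is a multiple of the first row. They define the product of $SL_2$ with an affine space. As $SL_2(K_p)$ is generated by elementary matrices, $SL_2(R)$ is dense in $\prod_{p\in\Sigma}SL_2(K_p)$.\done

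\begin{lemma}
Let $F$ be a quadratic form in the Pl\"ucker coordinates on a Grassmannian of $\nu$-planes over $\overline K$, with reduced and irreducible zero divisor. Then $F$ has rank at least 3 on the projective space of planes containing a general $(\nu-1)$-plane, or on that of planes contained in a general $(\nu+1)$-plane.
\end{lemma}
\pf The lines of the Grassmannian are parametrised by the variety of flags $Y'\subset Y''$, of dimensions $\nu-1$ and $\nu+1$. The discriminant of $F$ on a line is a section of the square of a line bundle on this variety. It is nonzero, since a general line meets the reduced divisor transversally.

The pairs consisting of a point of the divisor and a line through it form an irreducible variety, which is generically a double cover of the flag variety. So the discriminant is not a square. As the flag variety is projective with torsion free Picard group, the discriminant vanishes to odd order along some prime divisor $E$.

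If $F$ is a product of linear forms $\ell_1\ell_2$ on a projective space, its discriminant on the lines of that space is $(\ell_1\wedge\ell_2)^2$. So if the lemma were false, $E$ would dominate neither the variety of the $Y'$ nor that of the $Y''$. It would then be a union of fibres of each projection. This is impossible, as any two flags are joined by a chain of such fibres.\done

We return to \eqref{main}, with $r=3$ and the $C_i$ free. By a {\em pair} we mean a $K$-vector space $G=G_1\oplus G_2\oplus G_3$ with a subspace $G^0$. Morphisms are block diagonal maps which respect the subspaces. The maps $G_i\to G/G^0$ form a representation of the quiver $D_4$. So by Gabriel's theorem \cite{ga}, every pair is a direct sum of members of a finite list of indecomposables, defined over $\Q$. Their dimension vectors $(\dim G/G^0;\dim G_1,\dim G_2,\dim G_3)$ are, up to permuting the stations,
\[
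(0;1,0,0),\quad(1;1,0,0),\quad(1;1,1,0),\quad(2;1,1,1),\quad(1;1,1,1).
\]
The last, which we call $\omega$, has $\dim\omega^0=2$. {\em All the others have $\dim G^0\leqslant1$.}

Split the pair $(C_K,L_K)$ as $X_0\oplus X'$, where $X_0=\bigoplus_i(L\cap C_i)_K$. Then $X'$ is the configuration of the three images of the $C_i$ in $C_K/L_K$, and $V=\homo(\omega,X')$ is their intersection. A complement to $V$ in $C_K/L_K$ gives $X'=(\omega\otimes V)\oplus X''$. Thus $\endo(V)$ acts on $(C_K,L_K)$, by zero on $X_0$ and $X''$.

Adding $L\cap C_i$ to $M_i$ preserves a solution. So we need only seek solutions with $M_K=X_0\oplus\phi(G)$, where $\phi:G\to X'$ is injective and $\phi^{-1}(L_K)=G^0$. We call these solutions {\em of type} $G$. There are finitely many possible types. Fix one, say
\[
G=\omega^\nu\oplus G^{(1)}\oplus\cdots\oplus G^{(l)},
\]
with the $G^{(j)}$ indecomposable and different from $\omega$, and $\nu\leqslant\dim V$. Write $\phi=(y,v)$, where $y\in V^\nu$ and $v_j\in\homo(G^{(j)},X')$. Fix bases of these spaces, of $X_0$ and of $(L/D)_K$, and let $V_A$ be the $A$-span of the basis of $V$.

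Consider the map $X_0\oplus G^0\to(L/D)_K$ induced by $1\oplus\phi$. In bases adapted to the summands, let $\Theta_i(y,v)$ be its minors of size $\dim(L/D)_K$. They are homogeneous of degree at most 2 in each $y_j$, and at most 1 in each $v_j$. Let the $g_i(y)$ be all their coefficients as polynomials in $v$. If these are all zero, there is no solution of type $G$.

Otherwise, let $F$ be the product of the distinct common irreducible factors of the $g_i$ over $K$, scaled to be primitive over $A$. The span of the $g_i$ is stable under $GL_\nu$. So $F$, and each of its factors over $\overline K$, is a semi-invariant of $GL_\nu$, that is, a form in the Pl\"ucker coordinates of $y$. The degree $e$ of $F$ in these coordinates is at most 2.

Choose $\Sigma$ so that at every other point $p$ the following hold: $C/L$ and $L/D$ have no torsion; the chosen basis of $(L/D)_K$ is a basis of $(L/D)_p$; the other chosen bases are integral with respect to $C$; and the $g_i$ are not all zero modulo $p$. Then the $\Theta_i$ have coefficients in $R$.

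Call a morphism $\phi$ over $K_p$ {\em good} if it is injective, $\phi^{-1}(Q_{K_p})=G^0_{K_p}$, and the image of $1\oplus\phi$ is spanned by a solution of \eqref{main} over $A_p$. From now on, $\Omega_p$ is the set of those $y$ over $K_p$ for which some $(y,v)$ is good. Goodness is unchanged by the action of $GL_\nu(K_p)$ on $y$, and by scaling the $v_j$.

\begin{lemma}
(i) The good morphisms form an open set, and hence $\Omega_p$ is open.

(ii) If $y$ is permitted and the $g_i(y)$ generate the unit ideal of $R$, then \eqref{main} has a solution of type $G$.

(iii) One can compute a nonzero $\delta\in A$ with this property: if there is a solution of type $G$, then some $y\in V_A^\nu$ lies in every $\Omega_p$, and has $F(y)$ dividing $\delta$.
\end{lemma}
\pf (i) The first two conditions are open. Let $M$ be a local solution for $\phi$, let $\phi'$ be near $\phi$, and put $\psi=(1\oplus\phi')(1\oplus\phi)^{-1}$ on the span of $M$. Then $\psi(M)\subset C_p$, and $\psi-1$ maps $M\cap L_{K_p}$ into $(t-p)L_p$. If $\psi(f)\in Q_p$ with $f\in M$, then $f\in L_{K_p}$, and so $f\in Q_p$. It follows that $\psi(M)\cap Q_p=\psi(M\cap Q_p)\subset L_p$. By Nakayama's lemma this module generates $(L/D)_p$. So $\psi(M)$ is a solution.

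(ii) Lemma 4.2, applied to the $\Theta_i(y,\cdot)$, gives $v$ over $R$ such that $\phi=(y,v)$ is good at each $p\in\Sigma$, and the $\Theta_i(\phi)$ generate the unit ideal. There is a decentralised $M\subset C$, spanning $X_0\oplus\phi(G)$, whose completion is a local solution at each $p\in\Sigma$ and is saturated in $C_p$ at all other points. For $p\notin\Sigma$, we have $M_p\cap Q_p\subset L_{K_p}\cap C_p=L_p$. Moreover $M_p\cap L_p$ generates $(L/D)_p$, because some $\Theta_i(\phi)$ is a unit at $p$. Thus \eqref{main} holds after every completion, and so it holds.

(iii) Choose $0\neq\delta_0\in A$ such that $\delta_0\endo(V_A)$ maps $L$ into $L$. Let $M$ be a solution of type $G$. Its morphism $\phi=(y,v)$ is good at every $p$, and we may assume that $y$ is a basis of a direct summand of $V_A$. Fix $p$. Choose $y'\in V_A^\nu$ with $F(y')$ a unit at $p$, and $h\in\endo(V_A)$ with $hy=y'$.

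Let $\lambda$ have positive valuation in a finite extension of $K_p$. Over the valuation ring of this extension, $1+\lambda\delta_0h$ acts on $L$ as the identity modulo the maximal ideal. So the image of $M\cap L$ under it still generates $L/D$. Hence some $\Theta_i$ is nonzero at $(1+\lambda\delta_0h)\phi$, and therefore $F(y+\lambda\delta_0y')\neq0$.

As a polynomial in $\lambda$, this expression has leading coefficient $\delta_0^{e\nu}F(y')$, and no root of positive valuation. So its constant term $F(y)$ has order at most that of $\delta_0^{e\nu}$ at $p$. Take $\delta=\delta_0^{e\nu}$.\done

Call the type $G$ {\em split} if $e=2$ and $F$ is reducible over $\overline K$. The two factors are then independent linear forms in the Pl\"ucker coordinates. Hence $F=\gamma\Nm\circ\,\Phi$, where $\gamma\in K^*$, $\Phi$ maps $\bigwedge^\nu V$ linearly onto $K'$, and $K'$ is either $K\times K$ or a quadratic extension of $K$, with norm $\Nm$.

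Let $O$ be the integral closure of $A$ in $K'$, and scale $\Phi$ to map $\bigwedge^\nu V_A$ into $O$. Let $\delta'$ be $\delta$ times the denominator of $\gamma$. In the split case we enlarge $\Sigma$, so that $\gamma$ and $\delta'$ are units of $R$, and $\Phi$ maps onto $O\otimes R\simeq R^2$ over $R$.

\begin{proposition}
If $G$ is not split, there is a solution of type $G$ if and only if $\Omega_p$ is nonempty for every $p\in\Sigma$. If $G$ is split, there is one if and only if some $u\in O$, with $\Nm(u)$ dividing $\delta'$, lies in $\Phi(\Omega_p)$ for every $p\in\Sigma$.
\end{proposition}
\pf Necessity follows from Lemma 4.6 (iii), with $u=\Phi(y)$ in the split case. For sufficiency, we produce a $y$ as in Lemma 4.6 (ii). If $e\leqslant1$, Lemma 4.2 does this.

If $e=2$, then for reasons of degree each $g_i$ is $F$ times an element of $R$, and these elements generate the unit ideal. So we need a permitted $y$ for which $F(y)$ is a unit. In the split case $u$ is a unit of $O\otimes R$, hence unimodular, and Lemma 4.4 gives such a $y$.

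Finally, let $F$ be irreducible over $\overline K$. What we seek is a point of the Grassmannian, in given open sets, at whose primitive Pl\"ucker vector $F$ is a unit. This problem is unchanged on passing to the dual Grassmannian. So by Lemma 4.5, we may assume that $F(y_1,\ldots,y_{\nu-1},\cdot)$ has rank at least 3 for general $y_1,\ldots,y_{\nu-1}$. The coefficients of this quadratic form have no common factor. Lemma 4.1 gives $y_1,\ldots,y_{\nu-1}$, in the projections of the $\Omega_p$, for which the form is primitive and of rank at least 3. Lemma 4.3 then gives $y_\nu$.\done

To test these conditions we use the quantifier elimination theorem of Pas \cite{pa}, combined with that for algebraically closed fields, in the following form. Let $p\in\overline\Q$, and let a subset of $K_p^m$ be defined by a first order formula in the language of valued fields, with parameters in $\overline\Q(t)$. Then there are finitely many polynomials $f_i$ over $\overline\Q(t)$, such that membership of $u$ is a Boolean combination of Presburger conditions on the orders of the $f_i(u)$, and of polynomial equations in their leading coefficients. This description can be computed, because the axioms from which it is derived are recursive. In particular, such sentences are decidable.

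\begin{theorem}
For $n=1$ and $r\leqslant3$, there is an algorithm which decides whether a given subsystem, of a given system, is achieved by a decentralised controller, when both have algebraic coefficients.
\end{theorem}
\pf By allowing $C_3=0$, we may assume that $r=3$. We examine the finitely many types $G$. All the objects constructed above can be computed over $\overline\Q(t)$, with $\Sigma\subset\overline\Q$. A solution over $A_p$ is given by matrices of bounded size, so goodness is a first order condition. This settles the types that are not split.

Let $G$ be split. The ideal $uO$ belongs to a finite computable list, since its norm divides $\delta'$. If $K'=K\times K$, all these ideals are principal and $O^*=\C^*\times\C^*$. Otherwise, $O$ is the coordinate ring of a smooth curve with one or two points at infinity. Let $P_\infty$ be the class of their difference in the Jacobian, or 0 if there is one point. An ideal is principal exactly when an associated point of the Jacobian is a multiple of $P_\infty$. The group $O^*/\C^*$ is infinite cyclic if there are two points and $P_\infty$ is torsion, and is trivial otherwise.

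These questions are decidable for algebraic points. Torsion is bounded by reduction at two good primes, and if $P_\infty$ has infinite order, a relation $P'=aP_\infty$ determines $a^2$ as a ratio of N\'eron-Tate heights \cite{hs}. Riemann-Roch computations then yield a generator $\xi$ of each principal ideal in the list, and a fundamental unit $\epsilon$ of norm 1 if there is one.

The sets $\Phi(\Omega_p)$ are stable under $\C^*$. So it remains to test finitely many single elements, and finitely many families
\[
u=\xi\epsilon^a,\quad a\in\Z,\qquad\text{or}\qquad u=\xi\cdot(a,1),\quad a\in\C^*.
\]

Consider a family of the first kind. For $p\in\Sigma$, let the $f_i$ be the polynomials that Pas's theorem attaches to $\Phi(\Omega_p)$. The coordinates of $u$ are $K'$-linear combinations of $\epsilon^a$ and $\epsilon^{-a}$. So $f_i(u)=\tilde f_i(\epsilon^a)$, for a Laurent polynomial $\tilde f_i$ over $K'$. Embed $K'$ in the field of Puiseux series at $p$. There $\epsilon=\alpha_p(1+\cdots)$, with $\alpha_p\in\overline\Q^{\,*}$. Thus each coefficient of the series $\tilde f_i(\epsilon^a)$ is a polynomial in $a$ and $\alpha_p^{\pm a}$.

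Divide $\Z$ into residue classes, on each of which $\alpha_p^a$ is constant for every $\alpha_p$ that is a root of unity. On a class, a polynomial in $a$ and $\alpha_p^{\pm a}$ either vanishes identically, or has a computable finite set of zeros. This is clear if $\alpha_p$ is a root of unity. If not, the logarithmic height of $\alpha_p^a$ grows linearly in $|a|$, whereas a root of a nonzero polynomial, whose coefficients are fixed polynomials in $a$, has height $O(\log|a|)$ with a computable constant.

If $\tilde f_i\neq0$, then $\tilde f_i(\epsilon^a)\neq0$ for all but finitely many $a$. So we can find the first coefficient of this series which is not identically zero on the class. Outside a computable finite set of $a$, therefore, the orders of the $f_i(u)$ are constant on the class, and their leading coefficients are fixed polynomials in $a$ and $\alpha_p^{\pm a}$. Outside a larger computable finite set, the equations in these leading coefficients have constant truth values too. It now suffices to test the exceptional values of $a$, for all $p\in\Sigma$, and one further value in each class.

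A family of the second kind is treated in the same way. The coefficients are now polynomials in $a$, and the exceptional values are finitely many algebraic numbers.\done

\begin{corollary}
Let $n,r\geqslant1$. The problem of Section 2 is decidable if and only if $r=1$, or $n=1$ and $r\leqslant3$.
\end{corollary}
\pf The case $r=1$ follows from \cite{sh}, and the other decidable cases are Theorem 4.1. For the rest, apply Theorem 3.1 to a set $S$ that is not recursive.\done

\noindent Remark 4.1: With two stations, $\omega$ does not occur, so no type is split. The conditions of Proposition 4.1 are then local, at finitely many complex frequencies. Example 3.1 shows that with three stations, the computation in the Jacobian cannot be dispensed with.

\section{decentralised control of the electro-magnetic field}

Let $w$ consist of the electric and magnetic fields on $\mathbb R^4$. Give the charge density $\rho$ to one station, and the current density $\mathbf J$ to another. Then $(n,r)=(4,2)$ lies in the undecidable range. However, the fields determine their sources: by \cite[Section 3]{sh}, $Q=C=A^4$, and $D$ is generated by the continuity equation. For such systems there is an elementary criterion. It is essentially the case of full interconnection, and no novelty is claimed for it.

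\begin{proposition}
If $Q=C$, then $B'$ is achieved by a decentralised controller if and only if $L=D+\bigoplus_i(L\cap C_i)$. In that case $M_i=L\cap C_i$ achieves it.
\end{proposition}
\pf Equation \eqref{main} reads $M+D=L$. This forces $M_i\subset L\cap C_i$, and remains true when each $M_i$ is enlarged to $L\cap C_i$.\done

The module $L\cap C_i$ defines the projection of the canonical controller to the $i$-th station. So a family of fields is achievable by separate laws for charge and current exactly when its sources have the following property. Whenever the charge of one source and the current of another together satisfy the continuity equation, they again form a source of the family. This can be tested with Gr\"obner bases.

For example, the fields with $\rho=0$ are achievable. The fields of a charge distribution drifting with a fixed velocity $\mathbf v\neq0$, defined by $\mathbf J=\rho\mathbf v$, are not. Their sources include the constants $(1,\mathbf v)$ and $(0,0)$, but not $(1,0)$, although this satisfies the continuity equation. The canonical controller achieves this subsystem, but any controller that does so must couple charge to current.

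\end{document}
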